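# Private Learning with Public Features: A Short Proof of the Utility Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit private linear regression when the features of items are public. Krichene et al. (2023) showed that gradient descent on perturbed sufficient statistics has an excess risk governed by the number of items rather than the number of features. Their proof imports a theorem on the last iterate of stochastic gradient descent, which contains most of the difficulty. We give a short, self-contained proof for the same algorithm, parameters and output. It takes the last iterate whose expected loss is below an explicit threshold, and sums the elementary distance inequality once from there. If that iterate were not the output, an expected squared distance would be negative. The resulting bound has an explicit constant and also covers unbounded feasible sets.

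## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) protects training data by adding noise, and the accuracy lost usually grows with the dimension of the model. In recommendation, much of that dimension comes from descriptions of items, which are not secret. Krichene et al. (2023) exploit this with an algorithm, SSP1, that perturbs two statistics per item and builds gradients from them. Their main theorem (Theorem 3) concerns a linear encoder with $m$ items, $p$ public features and output dimension $d$. It bounds the excess risk by a quantity proportional to $\sqrt{md}$, where noisy gradient descent gives $\sqrt{pd}$.

The factor $\sqrt{md}$ comes from a variance calculation. The harder point is that SSP1 returns its *last* iterate, while the textbook analysis of stochastic gradient descent (SGD) controls only the best iterate or an average. The original proof handles this by quoting, through Bassily et al. (2014), the last-iterate theorem of Shamir and Zhang (2013). We show that the textbook analysis is enough if it is started at the right time.

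### 1.1 Contributions

1. We prove the utility guarantee of SSP1 (Theorem 2) without quoting any convergence theorem. The last iterate is controlled by one telescoping sum with one fixed reference point. There are no averages of losses, auxiliary sequences of points, or smoothed objectives.
2. We remove the other tools of the original proof. The variance of a scalar Gaussian replaces the spectral norm of a random matrix. One Gaussian tail bound replaces Rényi DP, composition and conversion (Theorem 1). These two simplifications are routine.
3. The bound has an explicit constant and the same single logarithm as the original proof. It requires only a bound on the initial distance to a minimizer. This matters because the feasible set has infinite diameter whenever $p>m$.

### 1.2 Related Work

**Private learning with public features.** Curmei et al. (2023) used public item features in private matrix factorization. The setting, the algorithm and the rate considered here are due to Krichene et al. (2023). We keep their view of SSP1 as SGD with unbiased gradients, and change how the guarantee is derived from it.

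**Suffix averages.** Shamir and Zhang (2013), building on Zhang (2004), sum the distance inequality over every suffix of the run, with the first iterate of the suffix as reference point. They derive a recursion between the average losses of consecutive suffixes, unroll it, and bound the average of the whole run separately. Lin et al. (2016), Orabona (2020) and Defazio et al. (2023) package this recursion as a lemma on sequences, and Orabona's version allows unbounded domains. Beretta et al. (2026, Appendix B.2) give a compact account for constant steps.

**Moving reference points and envelopes.** Zamani and Glineur (2023) compare the iterates with a sequence of convex combinations, weighted so that intermediate losses cancel after Jensen's inequality. Liu and Zhou (2024) extend this to stochastic gradients. Another approach uses the Moreau envelope as a potential, following Davis and Drusvyatskiy (2018). With a time-varying envelope, Ou et al. (2026) obtain almost sure rates. Condat and Richtárik (2026), extending work they credit to Grimmer and Shen, obtain exact worst-case bounds for smooth losses with a constraint or regularizer. Their upper bound has a step size restriction that the schedule of SSP1 need not satisfy.

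**Closest arguments.** Using a past iterate as reference point is the idea of Zhang (2004) and Shamir and Zhang (2013). Jain et al. (2019) select such iterates by their expected loss, and pass a guarantee along a sequence of blocks under a modified learning rate. The sum $\sum_k 1/(k(n+1-k))$ and its evaluation appear in Liu and Zhou (2024). Considering a last crossing time is a familiar device in comparison principles. Our contribution is to select the reference point by a threshold, so that one suffix settles the whole bound. We are not aware of an earlier proof of this form.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. A closed convex set $\Theta$ has diameter $|\Theta|$ and Euclidean projection $\Pi_\Theta$. The standard Gaussian law on $\mathbb R^d$ is $\mathcal N^d$. The law $\mathcal N^{d\times d}$ is that of a symmetric matrix with independent standard Gaussian entries on and above the diagonal. Logarithms are natural.

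## 2 Problem Formulation

### 2.1 DP with Public Features

Items $1,\dots,m$ have public feature vectors $x_1,\dots,x_m\in\mathbb R^p$. The private data set $\mathcal D$ consists of at most $D$ examples
$$(u_i,y_i,j_i)\in\mathbb R^d\times\mathbb R\times\{1,\dots,m\}.$$
Here $u_i$ is the output of a frozen encoder on the private features, $y_i$ is a label, and $j_i$ identifies the item. Two data sets are neighbors if they differ by the addition or removal of one example.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(\mathcal D)\in E)\le e^\epsilon\Pr(\mathcal A(\mathcal D')\in E)+\delta$ for every pair of neighbors $\mathcal D,\mathcal D'$ and every measurable set $E$.

The number $D$ and the parameters of the algorithm are public, so they are the same for $\mathcal D$ and $\mathcal D'$.

### 2.2 Linear Encoders

A linear encoder $\theta\in\mathbb R^{p\times d}$ maps item $j$ to $\theta^\top x_j$. Its empirical risk is the convex function
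$$\mathcal L(\theta)=\frac12\sum_i\big(x_{j_i}^\top\theta u_i-y_i\big)^2 .$$
Omitting the factor $\frac12$ when measuring the risk only doubles our bound. Given positive constants $\Gamma_x,\Gamma_y,\Gamma_u$, we set $\Gamma=\Gamma_x\Gamma_y\Gamma_u$ and minimize $\mathcal L$ over the closed convex set
$$\Theta=\big\{\theta\in\mathbb R^{p\times d}:\ \max_j\|\theta^\top x_j\|\le\Gamma_y/\Gamma_u\big\}.$$

## 3 Private Training of the Public Encoder

This section states the algorithm and its guarantees. Complete proofs are in Appendix A.

### 3.1 Sufficient Statistics Perturbation

Let $A_j=\sum_{i:j_i=j}u_iu_i^\top$ and $b_j=\sum_{i:j_i=j}y_iu_i$. Differentiating $\mathcal L$ and grouping the examples by item gives
$$\nabla\mathcal L(\theta)=\sum_i\big(x_{j_i}^\top\theta u_i-y_i\big)\,x_{j_i}u_i^\top=\sum_{j=1}^m x_j\big(A_j\theta^\top x_j-b_j\big)^\top. \tag{1}$$
SSP1 evaluates the last expression with freshly perturbed statistics at each step. We number the steps from $1$.

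> **Algorithm 1: Projected SSP1** (Krichene et al., 2023)
>
> **Inputs:** the data, an initial point $\theta^1\in\Theta$, a number of steps $T$, a noise level $\sigma$, and learning rates $\eta_t$.
>
> 1. Clip each $u_i$ to norm at most $\Gamma_u$ and each $y_i$ to $[-\Gamma_y,\Gamma_y]$. Compute all $A_j$ and $b_j$.
> 2. For $t=1,\dots,T$, draw independent $W_j^t\sim\mathcal N^{d\times d}$ and $z_j^t\sim\mathcal N^d$ for all $j$, and set
> $$\hat A_j^t=A_j+\sigma\Gamma_u^2W_j^t,\qquad \hat b_j^t=b_j+\sigma\Gamma_y\Gamma_u z_j^t,$$
> $$g^t=\sum_{j=1}^m x_j\big(\hat A_j^t(\theta^t)^\top x_j-\hat b_j^t\big)^\top,\qquad \theta^{t+1}=\Pi_\Theta\big(\theta^t-\eta_tg^t\big).$$
> 3. Return $\hat\theta=\theta^{T+1}$.

### 3.2 Privacy Guarantee

**Theorem 1 (Privacy Guarantee).** *Let $0<\delta<1$ and $0<\epsilon\le2\log(1/\delta)$, and put $\rho=\sqrt{8\log(1/\delta)}/\epsilon$. With $\sigma=\rho\sqrt T$, Algorithm 1 is $(\epsilon,\delta)$-DP.*

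**Remark 1 (Range of $\epsilon$).** The privacy clause of the original Theorem 3 rests on Theorem 1 of the same paper, which assumes $\epsilon<\log(1/\delta)$. Our range contains that one. Some restriction on $\epsilon$ is necessary, as Appendix A.3 shows.

### 3.3 Utility Analysis for Linear Encoders

**Assumption 1.** The bounds $\|x_j\|\le\Gamma_x$, $\|u_i\|\le\Gamma_u$ and $|y_i|\le\Gamma_y$ hold for all items and examples. In particular, clipping has no effect.

**Theorem 2 (Utility Guarantee).** *Under Assumption 1, let $\theta^*$ minimize $\mathcal L$ on $\Theta$, and let $R>0$ satisfy $\|\theta^1-\theta^*\|\le R$. Fix $\rho>0$, put $T_0=D^2/(md\rho^2)$, and let $T$ be any integer with $T_0-1\le T\le2T_0$. Then Algorithm 1 with*
$$\sigma=\rho\sqrt T,\qquad \eta_t=\frac{R}{\Gamma D\sqrt{8t}}$$
*satisfies*
$$\mathbb E[\mathcal L(\hat\theta)]-\mathcal L(\theta^*)\le 9\,R\,\Gamma\rho\sqrt{md}\,\big(1+\log(T+1)\big).$$

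Taking $R=|\Theta|$ and $T=T_0$ gives the parameters of Krichene et al. (2023, Theorem 3) and their bound $\tilde{\mathcal O}(|\Theta|\Gamma\rho\sqrt{md})$. Together with Theorem 1, this is their full result. If $T_0$ is not an integer, one can take $T=\lfloor T_0\rfloor$.

**Remark 2 (More features than items).** Both $\Theta$ and $\mathcal L$ are invariant under translation by the subspace $K=\{\theta:\theta^\top x_j=0\text{ for all }j\}$. If $p>m$, then $K\ne\{0\}$ and $|\Theta|=\infty$. However, $\Theta\cap K^\perp$ is always compact, because $\max_j\|\theta^\top x_j\|$ is a norm on $K^\perp$. So a minimizer exists, and it can be chosen with the same $K$-component as $\theta^1$. Theorem 2 therefore applies with any positive $R\ge|\Theta\cap K^\perp|$, and this diameter is finite and public.

**The threshold.** The proof can be motivated as follows, in suitable units and with $n=T+1$. Step $k$ adds at most $1/k$ to the expected squared distance from a reference point. Now suppose that from time $k$ onward, the expected loss exceeds that of the reference point by $a>0$. Each of the steps $k,\dots,n$ then subtracts at least $2a/\sqrt n$ from the same quantity. So a lasting increase of order
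$$\frac{\sqrt n}{k(n+1-k)}$$
more than cancels what step $k$ added. We use these amounts as the increments of a threshold. The expected loss cannot cross the threshold and stay above it until time $n$, and the increments add up to $\mathcal O(\log n/\sqrt n)$.

## 4 Discussion

Selecting one reference point removes three parts of the suffix-average proof.

- Only one suffix is examined, so there is no recursion between averages to derive and unroll.
- The minimizer is treated as iterate number zero, so the average over the whole run needs no separate bound.
- All loss differences on the selected suffix are positive. The varying step size in front of them can be replaced by its smallest value, without summation by parts or weighted averages.

What remains is the one-step distance inequality and one harmonic sum.

The argument does not give the sharp constants of Zamani and Glineur (2023) or Condat and Richtárik (2026), which the utility guarantee does not require. It also keeps the logarithm. For general convex Lipschitz losses, that factor is unavoidable with steps of order $1/\sqrt t$ (Harvey et al., 2019). We do not know whether the quadratic loss and Gaussian noise of SSP1 allow it to be removed.

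## References

- R. Bassily, A. Smith and A. Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*.
- G. Beretta, T. Cesari, R. Colomboni and A. Paudice (2026). Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922.
- L. Condat and P. Richtárik (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.
- M. Curmei, W. Krichene, L. Zhang and M. Sundararajan (2023). Private matrix factorization with public item features. arXiv:2309.11516.
- D. Davis and D. Drusvyatskiy (2018). Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988.
- A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko (2023). Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831.
- C. Dwork, F. McSherry, K. Nissim and A. Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
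- C. Dwork and A. Roth (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9.
- N. Harvey, C. Liaw, Y. Plan and S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.
- P. Jain, D. Nagaraj and P. Netrapalli (2019). Making the last iterate of SGD information theoretically optimal. arXiv:1904.12443.
- W. Krichene, N. Mayoraz, S. Rendle, S. Song, A. Thakurta and L. Zhang (2023). Private learning with public features. arXiv:2310.15454.
- J. Lin, L. Rosasco and D.-X. Zhou (2016). Iterative regularization for learning with convex loss functions. *JMLR* 17.
- Z. Liu and Z. Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*. arXiv:2312.08531.
- F. Orabona (2020). Last iterate of SGD converges (even in unbounded domains). Blog post, parameterfree.com.
- W. Ou, A. Paudice and X. Wang (2026). Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151.
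- O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*.
- M. Zamani and F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
- T. Zhang (2004). Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*.

## A Proofs

### A.1 Proof of Theorem 1

The statistics do not depend on the iterates, so the whole run is a single Gaussian mechanism. We include the usual calculation for that mechanism (see Dwork and Roth, 2014). We may assume $T\ge1$, since otherwise the output ignores the data.

Let the vector $S(\mathcal D)$ list $T$ copies of the upper triangle of each $A_j/(\sigma\Gamma_u^2)$ and $T$ copies of each $b_j/(\sigma\Gamma_y\Gamma_u)$. The output is a fixed function of $S(\mathcal D)+Z$, where $Z$ is a standard Gaussian vector.

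One clipped example changes one $A_j$ by at most $\Gamma_u^2$ in norm, and one $b_j$ by at most $\Gamma_y\Gamma_u$. For neighbors, the difference $\Delta=S(\mathcal D)-S(\mathcal D')$ thus satisfies
$$\|\Delta\|^2\le\frac{2T}{\sigma^2}=\frac{\epsilon^2}{4\log(1/\delta)}\le\frac\epsilon2 .$$
There is nothing to prove if $\Delta=0$. Otherwise, let $P$ and $P'$ be the densities of $S(\mathcal D)+Z$ and $S(\mathcal D')+Z$. At the point $S(\mathcal D)+Z$,
$$\log(P/P')=\langle\Delta,Z\rangle+\|\Delta\|^2/2 .$$
This exceeds $\epsilon$ only if $\langle\Delta,Z\rangle>3\epsilon/4$, which has probability at most
$$\exp\Big(-\frac{9\epsilon^2}{32\|\Delta\|^2}\Big)\le\delta^{9/8}\le\delta .$$
Hence $P\le e^\epsilon P'$ outside a set of $P$-probability at most $\delta$. Integrating over any event proves the claim. $\square$

### A.2 Proof of Theorem 2

For the analysis, let the iteration continue past step $T$ with the same $\sigma$. Write $\mathbb E_t$ for expectation given the noise drawn before step $t$. Put $G=\sqrt8\,\Gamma D$, so that $\eta_t=R/(G\sqrt t)$.

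**Moments of the gradient.** On $\Theta$, each residual $x_{j_i}^\top\theta u_i-y_i$ is at most $2\Gamma_y$ in absolute value. So $\mathcal L$ is bounded on $\Theta$, and (1) gives $\|\nabla\mathcal L(\theta^t)\|\le2\Gamma D$. With $v_j=(\theta^t)^\top x_j$, it also gives
$$g^t=\nabla\mathcal L(\theta^t)+\sigma\sum_{j=1}^m x_j\xi_j^\top,\qquad \xi_j=\Gamma_u^2W_j^tv_j-\Gamma_y\Gamma_uz_j^t .$$
Given the past, the $\xi_j$ are independent and centered. Within any one row of $W_j^t$, the entries are independent standard Gaussians. Each coordinate of $\xi_j$ therefore has variance $\Gamma_u^4\|v_j\|^2+\Gamma_y^2\Gamma_u^2\le2\Gamma_y^2\Gamma_u^2$. Since $\sigma^2md=\rho^2Tmd\le2D^2$, we obtain
$$\mathbb E_t[g^t]=\nabla\mathcal L(\theta^t),\qquad \mathbb E_t\|g^t\|^2\le4\Gamma^2D^2+2\Gamma^2\sigma^2md\le G^2. \tag{2}$$

**The last iterate.** Let $n=T+1$ and $\theta^0=\theta^*$. For $0\le t\le n$, define the normalized excess risk and the threshold by
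$$e_t=\frac{\mathbb E[\mathcal L(\theta^t)]-\mathcal L(\theta^*)}{RG},\qquad h_t=\frac{3\sqrt n}{2}\sum_{k=1}^t\frac1{k(n+1-k)} .$$
Since $e_0=h_0=0$, there is a largest index $s\le n$ with $e_s\le h_s$. This index is not random. We claim that $s=n$.

Suppose $s<n$, and let $r_t=\mathbb E\|\theta^t-\theta^s\|^2/R^2$. Projection does not increase the distance to $\theta^s\in\Theta$. Hence $r_{s+1}\le\eta_s^2G^2/R^2=1/s$ if $s\ge1$, while $r_1\le1$ if $s=0$. In both cases $r_{s+1}\le2/(s+1)$.

For $s<t\le n$, the same property of the projection gives
$$\|\theta^{t+1}-\theta^s\|^2\le\|\theta^t-\theta^s\|^2+\eta_t^2\|g^t\|^2-2\eta_t\langle g^t,\theta^t-\theta^s\rangle .$$
By (2) and convexity, $\mathbb E_t\langle g^t,\theta^t-\theta^s\rangle\ge\mathcal L(\theta^t)-\mathcal L(\theta^s)$. By the choice of $s$, we have $e_t-e_s>h_t-h_s>0$. Taking expectations and dividing by $R^2$ yields
$$r_{t+1}-r_t\ \le\ \frac1t-\frac{2}{\sqrt t}(e_t-e_s)\ <\ \frac1t-\frac2{\sqrt n}(h_t-h_s)\ =\ \frac1t-\sum_{k=s+1}^t\frac{3}{k(n+1-k)} .$$
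Sum over $t=s+1,\dots,n$. The term with index $k$ occurs exactly $n+1-k$ times, so
$$r_{n+1}<\frac2{s+1}+\sum_{k=s+1}^n\Big(\frac1k-\frac3k\Big)\le0 .$$
This is impossible, because $r_{n+1}$ is the expectation of a square. Thus $s=n$, which means
$$e_n\le h_n=\frac{3\sqrt n}{2(n+1)}\sum_{k=1}^n\Big(\frac1k+\frac1{n+1-k}\Big)\le\frac{3(1+\log n)}{\sqrt n}.$$
Finally, $\hat\theta=\theta^n$, and $n\ge T_0$ gives $G/\sqrt n\le\sqrt8\,\Gamma\rho\sqrt{md}$. Multiplying the last display by $RG$ and using $3\sqrt8<9$ proves the theorem. $\square$

### A.3 Proof of Remark 1

Fix $\delta<1/2$. Take $p=d=D=1$, $\Gamma_x=\Gamma_y=\Gamma_u=1$, $x_1=1$ and $x_2=\dots=x_m=0$. For $\epsilon=\sqrt{8m\log(1/\delta)}$, the prescribed parameters are $\Theta=[-1,1]$, $T=1$, $\sigma=\rho=1/\sqrt m$ and $\eta_1=1/\sqrt2$. Starting from $\theta^1=0$, the output is $\Pi_\Theta(\hat b_1^1/\sqrt2)$.

On the data set with the single example $(1,1,1)$, the event $\hat\theta\ge1/\sqrt2$ has probability $1/2$. On the empty data set, it has probability $\Pr(z_1^1\ge\sqrt m)\le e^{-m/2}$. So $(\epsilon,\delta)$-DP would require $1/2\le e^{\epsilon-m/2}+\delta$, which fails for large $m$. $\square$
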